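\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Olo}{\underline{\Omega}}
\newcommand{\Ohi}{\overline{\Omega}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Compositional Conditions for Global Synchronization]{Compositional Conditions for Global Synchronization\\ of Multi-Machine Power Networks\\ with an Approximate Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After a fault, the generators of a power system must return to a common speed. Caliskan and Tabuada proposed to certify this, in a model that keeps the stator and line dynamics, by one inequality per generator. Their test overlooks the relative rotor angles, and the damping it requires grows without bound as the stator resistance decreases.

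We give a test that accounts for the angles and needs no added controller. It concerns the same round-rotor, constant-field generators on a balanced passive linear network. If the steady-state torques are close to a gradient in a relative sense, then explicit bounds on the damping and inertia of each generator force every trajectory to synchronize. For resistive-inductive networks the damping bound involves no time constant of the network and stays finite as the resistances vanish. We construct the required approximate potential for two generators, for many generators dominated by a large one, and for a class of lossy networks of arbitrary topology with no transfer conductances and matched torques. In the last class inertia plays no role, and we find the exact damping threshold when the stators share a loss angle of at most $30^\circ$.
\end{abstract}

\maketitle

\section{Introduction}

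A power system is in steady state when its rotors turn at one speed and its currents are sinusoids of the corresponding frequency. A fault destroys both properties, and transient stability analysis asks whether they are recovered. Most of the theory replaces the circuit equations by phasor relations, which hold exactly only in steady state. Here we keep the circuit equations and allow arbitrary initial angles, speeds and currents.

\subsection{The Compositional Test and Its Limitations}

Caliskan and Tabuada \cite{CT} studied this problem with port-Hamiltonian models of the kind developed in \cite{Fiaz}. Their main theorem asserts that an operating point is globally asymptotically stable if every generator satisfies
\begin{equation}\label{ct}
L_i^2|I_i^*|^2<4D_ir_i .
\end{equation}
Here $L_i$ and $r_i$ are the stator inductance and resistance, $D_i$ is the damping, and $I_i^*$ is the steady-state current.

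There are two difficulties. First, the proof adds power balances written in the frames of different rotors, and so loses the angles between the rotors. The later correction \cite{CTc} resorts to control of the angles; see the account in \cite{Jiang}. Without such control, two different equilibria of one system can both satisfy \eqref{ct} (Remark~\ref{rem:ct}). Second, $r_i$ is small in practice, so \eqref{ct} calls for very large damping. For this reason \cite{CT} places a series compensator at each generator.

\subsection{Global Stability and Control of Power Networks}

For one generator on an infinite bus, conditions for almost global stability were obtained by Natarajan and Weiss \cite{NW} and by Barabanov, Schiffer, Ortega and Efimov \cite{BSOE}. A generator feeding a resistor is treated in \cite{Fiaz,MMOS}. For several generators with line dynamics, Arghir and D\"orfler \cite{AD} design stabilizing feedback, and Jiang \cite{Jiang} proves local orbital stability under rotor-angle feedback. A contraction approach is proposed in \cite{JLL}. Khodabakhshloo, Ratnam and Petersen \cite{KRP} characterize the equilibria of two uncontrolled machines and study them by linearization.

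More is known for phasor models. D\"orfler and Bullo \cite{DB} obtain regions of attraction for lossy networks of strongly overdamped machines, and Schiffer, Efimov and Ortega \cite{SEO} obtain global results for lossless networks.

\subsection{A Test That Accounts for the Rotor Angles}

We separate the problem into a dynamic part, which is compositional, and a static part. Let $\phi_i$ be the field flux of generator $i$. For every resistive-inductive (RL) network, the electrical transients are controlled by the inequalities
\begin{equation}\label{new}
\phi_i^2\le 2\gamma^2D_i\,(r_i+\Olo L_i),\qquad \gamma<1,
\end{equation}
where $\Olo$ is a lower bound on the steady-state speeds. Compared with \eqref{ct}, the stator reactance has been added to the stator resistance. Networks with capacitors are also covered, with more conservative constants.

The static part asks for a function $U$ of the angles such that $-\nabla U$ approximates the steady-state torques with relative error $\kappa<1$. It depends on the whole network, but only through its admittance matrix at the steady-state speeds. Our main result, Theorem~\ref{thm:main}, states that every trajectory synchronizes if $\gamma$, $\kappa$, the largest inertia-to-damping ratio and two steady-state slopes satisfy one explicit inequality. If $U$ has one nondegenerate minimum and otherwise only strict saddles, almost every trajectory converges to that operating point. Transfer conductances are allowed, there is no infinite bus, and the generators need not be overdamped.

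Section~\ref{sec:ex} constructs $U$ in three situations. One is a class of lossy RL networks of any size and topology, without transfer conductances and with matched torques. There \eqref{new} alone suffices for synchronization. For stators with a common loss angle of at most $30^\circ$, Theorem~\ref{thm:sharp} refines \eqref{new} to the exact threshold for this class.

Several of our tools are borrowed. Measuring the electrical state from an angle-dependent steady state is done in \cite{AD,GCBD}. Replacing a torque by a nearby periodic gradient is the idea of the Bakaev--Guzh procedure for pendulum-like systems \cite{LPS}. The cross term in our Lyapunov function and the use of the {\L}ojasiewicz inequality follow \cite{HJ}, and non-isolated saddles are handled as in \cite{PP}. We add a storage function that gives \eqref{new} for all RL networks at once. We also use an angle-dependent reference speed, which lets one Lyapunov function accommodate synchronous motions of different frequencies.

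\section{Notations}

We write $j=\sqrt{-1}$, $x^H$ for the conjugate transpose, $\circ$ for the entrywise product, and $\one$ for the vector of ones. The Euclidean norm and its induced matrix norm are both $|\cdot|$. A scalar added to or compared with a matrix stands for a multiple of the identity. When there are $N$ generators, $M,D,L,r,\zeta$ and $\Phi$ are the diagonal matrices with entries $M_i,D_i,L_i,r_i,\zeta_i$ and $\phi_i$. Speeds and torques are measured in the dual norms
$$
\|v\|=|D^{1/2}v|,\qquad \|f\|_*=|D^{-1/2}f|.
$$

A function on the torus $\mathbb{T}^N$ is \emph{invariant} if it depends only on the differences of the angles. Its critical points, and their nondegeneracy, are understood modulo a common rotation. A critical point is a \emph{strict saddle} if the Hessian has a negative eigenvalue there. The letters $c$ and $C$ denote positive constants whose values may change.

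\section{Single Generator}

We recall the model and then examine a short-circuited generator. That computation supplies the obstruction used in Theorem~\ref{thm:sharp}.

\subsection{Model}

Let $\theta$ be the rotor angle and $z=e^{j\theta}$. Let $I,V\in\mathbb{C}$ be the outgoing stator current and the terminal voltage in the stationary frame. A round-rotor generator with constant field current and constant mechanical torque $\tau$ obeys
\begin{equation}\label{sg}
\dot\theta=\omega,\qquad M\dot\omega=\tau-D\omega-\phi\im(\bar zI),\qquad L\dot I=-rI+\phi\dot z-V,
\end{equation}
with $M,D,L,r,\phi>0$. This is the model of \cite{CT}, in whose notation $L=L_{ss}$, $\phi=L_mI_f$ and $\bar zI=-I_x+jI_y$. The zero-sequence current produces no torque and is omitted. For a synchronous speed $\omega_s>0$ we write $Z=r+j\omega_sL$.

\subsection{Equilibria of a Short-Circuited Generator}

Set $V=0$ and $\rho=r/L$. The rotor-frame current $\iota=\bar zI$ satisfies $\dot\iota=-(\rho+j\omega)\iota+j\omega\phi/L$. At a constant speed $\Omega$ the electrical torque is therefore
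$$
T(\Omega)=\frac{\phi^2}{L}\,\frac{\rho\,\Omega}{\rho^2+\Omega^2}.
$$
Choose $\tau=D\omega_s+T(\omega_s)$. The equilibrium speeds are the zeros of
\begin{equation}\label{factor}
D\Omega+T(\Omega)-\tau=(\Omega-\omega_s)\left[D+\re\left(\frac{\phi^2}{Z}\,\frac{\rho}{\rho+j\Omega}\right)\right].
\end{equation}
As $\Omega$ varies, $\rho/(\rho+j\Omega)$ traces the circle with center $1/2$ and radius $1/2$. Hence the minimum of the bracket is $D-\phi^2(|Z|-r)/(2|Z|^2)$.

Suppose this minimum is negative, so that the bracket has two zeros $\Omega_1<\Omega_2$. Multiplied by $\rho^2+\Omega^2$, the function \eqref{factor} becomes a cubic with positive leading coefficient and roots $\omega_s,\Omega_1,\Omega_2$. Put $\Omega_0=\Omega_1$ if $\Omega_1<\omega_s$, and $\Omega_0=\Omega_2$ otherwise. Then $\Omega_0\ne\omega_s$ is a simple root, and it is the smallest or the largest one. Thus $D+T'(\Omega_0)>0$.

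\subsection{Stability of the Second Equilibrium}

We apply the Routh--Hurwitz test, as in \cite{KRP}. With $k=\phi^2\rho/(L(\rho^2+\Omega_0^2))$, the linearization at speed $\Omega_0$ has characteristic polynomial
$$
(Ms+D)\big((s+\rho)^2+\Omega_0^2\big)+k(\rho s+\rho^2-\Omega_0^2)=a_3s^3+a_2s^2+a_1s+a_0 .
$$
Here $a_3,a_2,a_1>0$ and $a_0=(\rho^2+\Omega_0^2)(D+T'(\Omega_0))>0$. Moreover
$$
a_2a_1\ge MD(\rho^2+\Omega_0^2)+2Mk\rho^2>a_3a_0 .
$$
The polynomial is therefore Hurwitz, which proves the following.

\begin{proposition}\label{prop:stall}
Let $V=0$ and $\tau=D\omega_s+T(\omega_s)$. If $\phi^2(|Z|-r)>2D|Z|^2$, then the generator has, in rotor coordinates, an exponentially stable equilibrium whose speed differs from $\omega_s$.
\end{proposition}

\section{Stability Analysis of Multi-Machine Power Systems}

\subsection{Network and Load Models}

We connect $N$ generators \eqref{sg} to balanced, passive, linear lines and loads. Stators, lines and loads form one circuit, driven by the electromotive forces $\phi_i\dot z_i$. We scale its state $x\in\mathbb{C}^n$ so that the stored energy is $|x|^2/2$.

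\begin{assumption}\label{as:net}
The power system is described by
\begin{equation}\label{sys}
\dot\theta=\omega,\qquad M\dot\omega=\tau-D\omega-\im(\bar z\circ\Phi B^Tx),\qquad \dot x=-Ax+B\Phi\dot z,
\end{equation}
where $A$ and $B$ are real and $-A$ is Hurwitz. With $R=(A+A^T)/2$,
\begin{equation}\label{stator}
BLB^T\le 1,\qquad BrB^T\le R .
\end{equation}
\end{assumption}

The stator currents are $B^Tx$. So \eqref{stator} only says that the circuit stores and dissipates at least as much energy as the stators alone do.

We speak of an \emph{RL network} if $A=A^T$. This is the case for any circuit of resistors and inductors with some resistance in every loop. Indeed, once purely resistive loops are eliminated, the loop currents satisfy $\mathbb{L}\dot\imath=-\mathsf{R}\imath+\mathsf{B}\Phi\dot z$ with symmetric $\mathbb{L},\mathsf{R}>0$, and we take $x=\mathbb{L}^{1/2}\imath$.

\subsection{Synchronous Motions}

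For a speed $\Omega$ let $\G=(j\Omega+A)^{-1}$. The admittance matrix seen by the electromotive forces is $Y(j\Omega)=B^T\G B$. If the rotors are made to turn rigidly at speed $\Omega$, the circuit settles at $x=j\Omega\G B\Phi z$, and the net torque on rotor $i$ is
\begin{equation}\label{F}
F_i(\theta,\Omega)=\tau_i-D_i\Omega-\Omega\sum_k\phi_i\phi_k\re\big(Y_{ik}(j\Omega)e^{j(\theta_k-\theta_i)}\big).
\end{equation}
The zeros of $F$ give the \emph{synchronous motions} of \eqref{sys}.

The variables $\theta_i-\theta_1$, $\omega$ and $\bar z_1x$ obey an autonomous \emph{reduced system}, whose equilibria are the synchronous motions. Convergence and stability always refer to this system. In particular, convergence includes that of the speeds and rotor-frame currents considered in \cite{CT}.

\begin{assumption}\label{as:int}
There are speeds $0<\Olo\le\Ohi$ such that $\one^TF(\theta,\Olo)\ge0\ge\one^TF(\theta,\Ohi)$ for all $\theta$.
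\end{assumption}

The total electrical torque is $\im(v^Hj\Omega\G v)$ with $v=B\Phi z$. For an RL network and $\Omega>0$ it lies between $0$ and $|v|^2/2\le\sum\phi_i^2/(2L_i)$. We may then take
$$
\Ohi=\frac{\sum\tau_i}{\sum D_i},\qquad \Olo=\Ohi-\frac{\sum\phi_i^2/(2L_i)}{\sum D_i},
$$
provided the latter number is positive. We will repeatedly use the identities
\begin{equation}\label{ident}
j\Omega\G=1-A\G,\qquad \frac{d}{d\Omega}(j\Omega\G)=jA\G^2 .
\end{equation}

\subsection{Effective Impedances}

Let $P$ be a real positive definite matrix with $\Sigma=(PA+A^TP)/2>0$. We call $\zeta_1,\dots,\zeta_N>0$ \emph{effective impedances with constant $\ell\ge1$} if, for one such $P$ and all $\Omega\in[\Olo,\Ohi]$,
\begin{align}
|\Sigma^{-1/2}(PA\G-1)B\zeta^{1/2}|&\le\sqrt2,\label{E1}\\
|\Sigma^{-1/2}B\zeta^{1/2}|&\le\ell,\label{E2}\\
\Olo\,|\Sigma^{-1/2}PA\G^2B\zeta^{1/2}|&\le\sqrt2\,\ell.\label{E3}
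\end{align}
Since $-A$ is Hurwitz, sufficiently small $\zeta_i$ always qualify. The point is that large ones can be read off the individual generators.

Consider first an RL network. Take
$$
P=1+\Olo A^{-1},\qquad \Sigma=\Olo+A,\qquad \zeta=r+\Olo L .
$$
By \eqref{stator} we have $B\zeta B^T\le\Sigma$, which is \eqref{E2} with $\ell=1$. The matrices $P$, $\Sigma$ and $\G$ are functions of the symmetric matrix $A$. At an eigenvalue $\rho>0$ of $A$, and for $\Omega\ge\Olo$,
$$
\left|\frac{\Olo+\rho}{j\Omega+\rho}-1\right|^2=\frac{\Olo^2+\Omega^2}{\rho^2+\Omega^2}\le2,
\qquad
\frac{\Olo(\Olo+\rho)}{\rho^2+\Omega^2}\le\sqrt2 .
$$
Hence \eqref{E1} and \eqref{E3} follow from \eqref{E2}.

This choice can be refined when $\Olo=\Ohi=\omega_s$ and all stators have the same ratio $r_i/L_i=\rho_0\le\omega_s/\sqrt3$. Let $\sigma(\rho)=(\omega_s^2+\rho^2)^{1/2}$, $\Sigma=\sigma(A)$ and $P=\Sigma A^{-1}$. Then
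$$
\frac1\sigma\left|\frac{\sigma}{j\omega_s+\rho}-1\right|^2=\frac{2}{\chi(\rho)},
\qquad
\chi(\rho)=\frac{\sigma^2}{\sigma-\rho}=\frac{\sigma^2(\sigma+\rho)}{\omega_s^2}.
$$
On $[0,\infty)$ the function $\chi$ is a product of positive, increasing, convex functions, so it is increasing and convex. Let $c_0+c_1\rho$ be its tangent at $\rho_0$. We have $\rho\chi'/\chi=2\rho^2/\sigma^2+\rho/\sigma$, and $\rho/\sigma\le1/2$ at $\rho_0$. Thus $\rho_0\chi'(\rho_0)\le\chi(\rho_0)$, that is, $c_0\ge0$. By \eqref{stator},
$$
\chi(A)\ge c_0+c_1A\ge B(c_0L+c_1r)B^T=\chi(\rho_0)BLB^T .
$$
This gives \eqref{E1} with $\zeta_i=L_i\chi(\rho_0)=|Z_i|^2/(|Z_i|-r_i)$. The other two bounds hold for $\ell$ large enough.

Finally, allow capacitors and suppose $R\ge\mu>0$. Take $P=1$, so that $\Sigma=R$ and $|R^{-1/2}Br^{1/2}|\le1$. The inverse of $R^{1/2}\G R^{1/2}$ has Hermitian part $1$. Hence $|R^{1/2}\G R^{1/2}|\le1$ and $|R^{-1/2}\G R^{1/2}|\le1/\mu$. Put $t=\Ohi/\mu$. By \eqref{ident}, the left sides of \eqref{E1}--\eqref{E3} with $\zeta=r$ are at most $t$, $1$ and $t(1+t)$. Replacing $r$ by $r(1+t)^{-4}$ brings all three below $1$. We collect the three cases.

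\begin{proposition}\label{prop:imp}
Under Assumption~\ref{as:net}, the following are effective impedances.
\begin{enumerate}
\item[(a)] For an RL network: $\zeta_i=r_i+\Olo L_i$, with $\ell=1$.
\item[(b)] For an RL network with $\Olo=\Ohi=\omega_s$ and a common ratio $r_i/L_i\le\omega_s/\sqrt3$: $\zeta_i=|Z_i|^2/(|Z_i|-r_i)$, with some $\ell$.
\item[(c)] For a network with $R\ge\mu>0$: $\zeta_i=r_i(1+\Ohi/\mu)^{-4}$, with $\ell=1$.
\end{enumerate}
\end{proposition}

\subsection{Reference Speed and Approximate Potentials}

Fix effective impedances. From now on each generator is required to satisfy
\begin{equation}\label{test}
\phi_i^2\le2\gamma^2D_i\zeta_i,\qquad M_i\le mD_i,
\end{equation}
with common constants $0<\gamma<1$ and $m>0$. Consequently, for all $u\in\mathbb{C}^N$,
\begin{equation}\label{conv}
|\zeta^{-1/2}\Phi u|\le\sqrt2\gamma\|u\|,\qquad \|Mu\|_*\le m\|u\| .
\end{equation}

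We first show that the total net torque decreases with speed. Let $\Omega\in[\Olo,\Ohi]$, $v=B\Phi z$ and $\xi=A\G^2v$. Since $(j\Omega+A)\xi=A\G v$, we have $\re(\xi^HPA\G v)=\xi^H\Sigma\xi$. Using \eqref{E1}, \eqref{conv} and $\|z\|=\|\one\|$, we get
$$
\re(\xi^Hv)\ge|\Sigma^{1/2}\xi|^2-2\gamma|\Sigma^{1/2}\xi|\,\|\one\|\ge-\gamma^2\|\one\|^2 .
$$
By \eqref{ident} it follows that
\begin{equation}\label{mono}
\frac{\partial}{\partial\Omega}\one^TF=-\|\one\|^2-\re(\xi^Hv)\le-(1-\gamma^2)\sum_iD_i .
\end{equation}
So $\one^TF(\theta,\cdot)$ has exactly one zero $\Omega(\theta)$ in $[\Olo,\Ohi]$. This \emph{reference speed} is invariant, and it is real analytic by the implicit function theorem. Define
\begin{gather*}
f(\theta)=F(\theta,\Omega(\theta)),\\
\beta=\|\one\|\max_\theta\|\nabla\Omega(\theta)\|_*,\qquad
\Lambda=\max_\theta|D^{-1/2}f'(\theta)D^{-1/2}|,
\end{gather*}
where $f'$ is the Jacobian. Each zero of $f$ is a synchronous motion. Different zeros may have different speeds, because the losses depend on the angles.

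An \emph{approximate potential with defect $\kappa\in[0,1)$} is an invariant $C^1$ function $U$ on $\mathbb{T}^N$ such that
\begin{equation}\label{pot}
\|f(\theta)+\nabla U(\theta)\|_*\le\kappa\|f(\theta)\|_*\qquad\text{for all }\theta .
\end{equation}
We require in addition that $U$ either be real analytic, or have finitely many critical points and be smooth near them. By \eqref{pot},
\begin{equation}\label{comp}
(1-\kappa)\|f\|_*\le\|\nabla U\|_*\le(1+\kappa)\|f\|_* ,
\end{equation}
so the critical points of $U$ are the zeros of $f$.

\subsection{Stability of Multi-Machine Power Systems}

We measure the state from rigid rotation at the reference speed. With $\Omega=\Omega(\theta)$, put
$$
\nu=\omega-\Omega\one,\qquad y=x-j\Omega\G B\Phi z,\qquad u=j\nu\circ z .
$$
Then $\dot z=j\Omega z+u$ and $\|u\|=\|\nu\|$. By invariance, $\dot\Omega=\nabla\Omega^T\nu$, $\dot f=f'\nu$ and $\dot U=\nabla U^T\nu$. In particular $|\dot\Omega|\,\|\one\|\le\beta\|\nu\|$. With \eqref{ident}, the equations \eqref{sys} become exactly
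\begin{align}
M\dot\nu&=f-D\nu-\Delta-\dot\Omega M\one,\qquad \Delta=\im(\bar z\circ\Phi B^Ty),\label{nu}\\
\dot y&=-Ay+A\G B\Phi u-j\dot\Omega A\G^2B\Phi z .\label{y}
\end{align}

For $h>0$ our Lyapunov function is
$$
W=\hat H+(1+h)U-h\,f^TD^{-1}M\nu,\qquad \hat H=\tfrac12\nu^TM\nu+\tfrac12y^HPy .
$$
We estimate its derivative in terms of
$$
\eta=(\eta_1,\eta_2,\eta_3)=\big(\|\nu\|,\ |\Sigma^{1/2}y|,\ \sqrt h\,\|f\|_*\big).
$$
Since $\nu^T\Delta=\re(y^HB\Phi u)$, equations \eqref{nu} and \eqref{y} give
\begin{align*}
\frac{d\hat H}{dt}={}&f^T\nu-\eta_1^2-\eta_2^2-\dot\Omega\,\nu^TM\one\\
&+\re\big(y^H(PA\G-1)B\Phi u\big)-\dot\Omega\re\big(jy^HPA\G^2B\Phi z\big).
\end{align*}
Let $\gamma'=\gamma(1+\ell\beta/\Olo)$. By \eqref{E1}, \eqref{E3} and \eqref{conv},
\begin{equation}\label{dH}
\frac{d\hat H}{dt}\le f^T\nu-(1-m\beta)\eta_1^2-\eta_2^2+2\gamma'\eta_1\eta_2 .
\end{equation}
By \eqref{E2} and \eqref{test}, $\|\Delta\|_*\le\sqrt2\gamma\ell\eta_2$. Hence \eqref{nu} also gives
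\begin{equation}\label{dX}
-\frac{d}{dt}\big(f^TD^{-1}M\nu\big)\le m\Lambda\eta_1^2-\|f\|_*^2+f^T\nu+\|f\|_*\big(\sqrt2\gamma\ell\eta_2+m\beta\eta_1\big).
\end{equation}

Add \eqref{dH}, $h$ times \eqref{dX}, and $(1+h)\dot U$. The terms $f^T\nu$ and $\dot U$ combine into $(1+h)(f+\nabla U)^T\nu$, which \eqref{pot} controls. Using $\gamma\le\gamma'$, we obtain
\begin{align*}
\dot W\le{}&-|\eta|^2+2\gamma'\eta_2\big(\eta_1+\ell\sqrt{h/2}\,\eta_3\big)+m\beta\,\eta_1\big(\eta_1+\sqrt h\,\eta_3\big)\\
&+hm\Lambda\eta_1^2+\frac{1+h}{\sqrt h}\,\kappa\,\eta_1\eta_3 .
\end{align*}
The products satisfy $\eta_1\eta_3\le|\eta|^2/2$ and
\begin{gather*}
2\eta_2\big(\eta_1+\ell\sqrt{h/2}\,\eta_3\big)\le\sqrt{1+\ell^2h/2}\;|\eta|^2\le(1+\ell^2h/4)|\eta|^2,\\
\eta_1\big(\eta_1+\sqrt h\,\eta_3\big)\le(1+h/4)\eta_1^2+\eta_3^2\le(1+\ell^2h/4)|\eta|^2 .
\end{gather*}
Therefore
\begin{equation}\label{dW}
\dot W\le-(1-q)|\eta|^2,
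\end{equation}
where
\begin{equation}\label{q}
q=\Big(1+\frac{\ell^2h}{4}\Big)\Big[\gamma\Big(1+\frac{\ell\beta}{\Olo}\Big)+m\beta\Big]+hm\Lambda+\frac{1+h}{2\sqrt h}\,\kappa .
\end{equation}
Assume $q<1$. We draw three conclusions.

\medskip
\noindent\emph{Every trajectory converges.}
The function $W$ descends to the reduced system and has compact sublevel sets. So trajectories exist for all $t\ge0$ and are bounded, $W$ decreases to a limit $W_\infty$, and $\eta\to0$ by LaSalle's principle. It remains to show that the angle differences converge. If $U$ has finitely many critical points, this holds because the limit set is connected.

If $U$ is analytic, the limit set lies over critical points of the single level $U_\infty=W_\infty/(1+h)$. Near this compact set the {\L}ojasiewicz inequality gives $|U-U_\infty|\le C\|\nabla U\|_*^p$ for some $p\in(1,2]$. With \eqref{comp}, we get $0\le W-W_\infty\le C|\eta|^p$ for large $t$. If $W$ reaches $W_\infty$, the reduced system is at rest from then on. Otherwise \eqref{dW} yields
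$$
\frac{d}{dt}(W-W_\infty)^{1-1/p}\le-c|\eta| .
$$
Thus $\nu$ is integrable, and the angle differences converge.

\medskip
\noindent\emph{Strict saddles attract a null set.}
Fix an equilibrium of the reduced system. Let $\mathcal{H}$ be the Hessian of $U$ there, and let $\hat\theta$ denote the deviation of the angles. The differential of $W$ vanishes at the equilibrium; let $W_2$ be the quadratic part of $W$. Comparing second-order terms in \eqref{dW} shows that, along the linearized flow,
\begin{equation}\label{dW2}
\dot W_2\le-(1-q)Q,\qquad Q=\|\nu\|^2+y^H\Sigma y+h\|f'\hat\theta\|_*^2 .
\end{equation}
By \eqref{comp}, $|\mathcal{H}\hat\theta|\le C|f'\hat\theta|$. Since $\mathcal{H}$ is symmetric, $|\hat\theta^T\mathcal{H}\hat\theta|\le C|\mathcal{H}\hat\theta|^2$, even if $\mathcal H$ is singular. It follows that $|W_2|\le CQ$, and so $\dot W_2\le-c|W_2|$.

At a strict saddle, $W_2$ is negative at some point with $\nu=0$ and $y=0$. Along the linearized solution from that point, $W_2$ tends to $-\infty$ exponentially. The linearization thus has an eigenvalue with positive real part.

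Apply the center-stable manifold theorem \cite[Theorem III.7]{Shub} to the time-one map. It gives a neighborhood of the equilibrium such that the points whose forward iterates all stay in it lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover the strict saddles. A trajectory that converges to a strict saddle eventually stays in one of them, so it meets the corresponding submanifold at an integer time. The flow maps are local diffeomorphisms, hence these trajectories start in a null set.

\medskip
\noindent\emph{The remaining equilibrium is stable.}
Suppose $\theta^*$ is a nondegenerate critical point and all others are strict saddles. At a global minimizer of $W$ we have $\dot W=0$, so the minimizer is an equilibrium. It is not a strict saddle, so it is the equilibrium at $\theta^*$, and $W_2\ge0$ there. By nondegeneracy $Q$ is positive definite. At any zero of $W_2\ge 0$ we have $\dot W_2=0$, so \eqref{dW2} shows that $W_2$ is positive definite. The linearization is therefore Hurwitz.

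\medskip
We have proved our main result.

\begin{theorem}\label{thm:main}
Consider a power system satisfying Assumptions~\ref{as:net} and~\ref{as:int}. Let $\zeta_i$ be effective impedances with constant $\ell$; for an RL network one may take $\zeta_i=r_i+\Olo L_i$ and $\ell=1$. Suppose that
$$
\phi_i^2\le2\gamma^2D_i\zeta_i\quad\text{and}\quad M_i\le mD_i\qquad\text{for }i=1,\dots,N,
$$
with $\gamma<1$. Suppose also that $f$ has an approximate potential $U$ with defect $\kappa$, and that the number $q$ in \eqref{q} is less than $1$ for some $h>0$. Then:
\begin{enumerate}
\item[(i)] Every trajectory converges to a synchronous motion, whose angles form a critical point of $U$.
\item[(ii)] The initial states that lead to strict saddles of $U$ form a set of measure zero.
\item[(iii)] If $\theta^*$ is a nondegenerate critical point and all others are strict saddles, then the synchronous motion at $\theta^*$ is locally exponentially stable and attracts almost every initial state.
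\end{enumerate}
\end{theorem}

\begin{remark}
Take the per-unit values $L=1.8$, $r=0.003$, $\phi=2.5$, $|I^*|=1$ and $\Olo\approx1$. Inequality \eqref{ct} requires $D>270$, whereas $\gamma<1$ in \eqref{new} requires about $D>1.74$. This compares only the electrical parts of the two tests. The other terms in \eqref{q} pay for the angle dynamics. When $\beta=0$, choosing $h$ of order $1/(m\Lambda)$ allows a defect of order $(m\Lambda)^{-1/2}$ for large inertia.
\end{remark}

\begin{remark}
Condition \eqref{pot} concerns the first-order equation $D\dot\theta=f(\theta)$. If an invariant Morse function satisfies $\nabla U^TD^{-1}f\le-c\|f\|_*^2$ and $\|\nabla U\|_*\le C\|f\|_*$, then $cU/C^2$ has defect $(1-c^2/C^2)^{1/2}$. Meyer's energy functions \cite{Meyer} have these properties when the equation, modulo rotations, is Morse--Smale without closed orbits. We do not rely on this below.
\end{remark}

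\begin{remark}\label{rem:open}
If $U$ is smooth and all its critical points are nondegenerate, the hypotheses of Theorem~\ref{thm:main} survive small changes of all circuit parameters, machine parameters and torques. To see this, keep $P$, enlarge $[\Olo,\Ohi]$ slightly and reduce $\zeta$ slightly. By \eqref{mono}, the new reference speed and the new field $\tilde f$ are $C^1$-close to the old ones. Choose a diffeomorphism $\Psi$ of the angle differences, $C^1$-close to the identity, that sends the zeros of $\tilde f$ to those of $f$. Then $\tilde f-f\circ\Psi$ is $C^1$-small and vanishes at these nondegenerate zeros. It is therefore bounded by a small multiple of $\|\tilde f\|_*$. Hence $U\circ\Psi$ is an approximate potential for $\tilde f$, with defect close to $\kappa$ and critical points of the same types.
\end{remark}

\begin{remark}
Loads modeled as balanced current sources of frequency $\omega_s$ provide an external phase reference. In that case use the angles $\theta-\omega_st\one$, take $\Omega\equiv\omega_s$ and $\beta=0$, and subtract the forced response of the circuit in the definition of $y$. The forced currents add one sinusoidal term to each $f_i$. Equations \eqref{nu} and \eqref{y} are unchanged, and the proof applies with $U$ no longer required to be invariant.
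\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Lossy Networks of Arbitrary Topology}

Call a system \emph{matched} at $\omega_s$ if its network is RL and
$$
\re Y_{ik}(j\omega_s)=0\quad(i\ne k),\qquad \tau_i=D_i\omega_s+\omega_s\phi_i^2\re Y_{ii}(j\omega_s).
$$
Put $w_{ik}=\omega_s\phi_i\phi_k\im Y_{ik}(j\omega_s)=w_{ki}$. Then $F(\theta,\omega_s)=-\nabla U$ for the analytic function
$$
U=-\sum_{i<k}w_{ik}\cos(\theta_i-\theta_k).
$$
We can take $\Olo=\Ohi=\omega_s$ and $\beta=\kappa=0$. Since $q\to\gamma$ as $h\to0$, Theorem~\ref{thm:main} applies whenever $\phi_i^2<2D_i\zeta_i$ for all $i$, whatever the inertias.

Let $\mathcal{L}_w$ be the Laplacian with weights $w_{ik}$. Suppose that, for some positive diagonal matrix $b$, the eigenvalues of $b^{-1/2}\mathcal{L}_wb^{-1/2}$ satisfy
\begin{equation}\label{spec}
0=\lambda_1<\lambda_2\le\dots\le\lambda_N<2\lambda_2 .
\end{equation}
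McRae \cite[Theorem 2.1]{McRae}, extending work of Rakoto Endor and Waldspurger, proved that every critical point of $U$ with positive semidefinite Hessian then has all angles equal. That point is nondegenerate, so part (iii) of Theorem~\ref{thm:main} applies.

Matched systems exist on every connected graph, with resistive lines and with loads. Let the stators share a loss angle $\vartheta\in(0,\pi/4)$, that is, $Z_i^{-1}=-je^{j\vartheta}/|Z_i|$. Load terminal $i$ with the conductance $\sin\vartheta/(|Z_i|\cos2\vartheta)$. Its sum with $Z_i^{-1}$ is $-je^{2j\vartheta}b_i$, where $b_i=\cos\vartheta/(|Z_i|\cos2\vartheta)$. Join the terminals by RL lines of loss angle $2\vartheta$, and let $\mathcal{L}$ be the Laplacian weighted by the moduli of their admittances. The nodal matrix at $\omega_s$ is $-je^{2j\vartheta}(b+\mathcal{L})$, so
$$
Y_{ik}(j\omega_s)=\frac{j\,[(b+\mathcal{L})^{-1}]_{ik}}{|Z_i||Z_k|}\qquad(i\ne k).
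$$
If the fluxes $\phi_i$ are equal, $\mathcal{L}_w$ is a positive multiple of $b-b(b+\mathcal{L})^{-1}b$. After normalization by $b$, this matrix has the eigenvalues $\lambda/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $b^{-1/2}\mathcal{L}b^{-1/2}$. Thus \eqref{spec} holds as soon as the second smallest $\lambda$ is at least $1$.

We now show that the damping cannot be reduced. Suppose generator $1$ satisfies the inequality of Proposition~\ref{prop:stall}. Connect all the terminals to one bus, carrying a single load whose admittance at $\omega_s$ is
\begin{equation}\label{bus}
-je^{2j\vartheta}/\varepsilon-\sum_kZ_k^{-1}.
\end{equation}
For small $\varepsilon>0$ this load is a resistor and an inductor in series, both of size $O(\varepsilon)$. We have $Y_{ik}(j\omega_s)=j\varepsilon/(|Z_i||Z_k|)$ for $i\neq k$, and we choose the matched torques. The weights have the form $w_{ik}=w_iw_k$ with $w_i>0$. Normalizing by the diagonal matrix of the $w_i$ gives $\lambda_2=\lambda_N$, so \eqref{spec} holds.

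In the coordinates $(\theta_i,\omega_i,I_i)$ the vector field depends continuously on $\varepsilon$, and at $\varepsilon=0$ it describes $N$ short-circuited generators. For generator $1$, take a small sublevel set of a quadratic Lyapunov function around the equilibrium of Proposition~\ref{prop:stall}, on which $\omega_1\ne\omega_s$. For each other generator, take a large sublevel set of $M_i\omega_i^2+L_i|I_i|^2$. At $\varepsilon=0$ each of these functions has a strictly negative derivative on the boundary of its set. The product of the sets with $\mathbb{T}^N$ is compact, so it remains positively invariant for small $\varepsilon$. Together with Proposition~\ref{prop:imp}(a) and (b), this proves the next theorem.

\begin{theorem}\label{thm:sharp}
Fix $\omega_s>0$ and $N\ge2$ generators with arbitrary inertias.
\begin{enumerate}
\item[(i)] Suppose $\phi_i^2<2D_i(r_i+\omega_sL_i)$ for all $i$. Then, in every matched system formed from these generators, every trajectory converges to a synchronous motion of speed $\omega_s$. If \eqref{spec} holds, the motion with equal angles is locally exponentially stable and attracts almost every initial state.
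\item[(ii)] Suppose the ratios $r_i/L_i$ are equal and at most $\omega_s/\sqrt3$. Then the conclusions of {\rm(i)} hold if
\begin{equation}\label{exact}
D_i>\frac{\phi_i^2\,(|Z_i|-r_i)}{2|Z_i|^2}\qquad\text{for all }i .
\end{equation}
If instead one generator satisfies the opposite strict inequality, there is a matched system satisfying \eqref{spec} in which the speed of that generator stays bounded away from $\omega_s$ for a nonempty open set of initial states.
\end{enumerate}
\end{theorem}

\begin{remark}
By Remark~\ref{rem:open}, exact matching is not needed for global synchronization when $U$ is a Morse function. This is so for almost all weights $w_{ik}$. Indeed, where the angles are not all equal modulo $\pi$, the map $w\mapsto\nabla U$ is onto $\one^\perp$, and Sard's theorem applies. At each of the other $2^{N-1}$ configurations, the Hessian determinant modulo rotations is a polynomial in $w$ that is nonzero for weights supported on a spanning tree.
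\end{remark}

\begin{remark}\label{rem:ct}
Take $N=2$ in the network \eqref{bus}. Both $\theta_1-\theta_2=0$ and $\theta_1-\theta_2=\pi$ are synchronous motions of speed $\omega_s$. Their rotor-frame currents differ and do not depend on $D$. For large damping both satisfy \eqref{ct}, so \eqref{ct} does not imply global asymptotic stability. By Theorem~\ref{thm:sharp}, the second motion in fact attracts only a null set. The example also shows that ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:main}(iii).
\end{remark}

\subsection{Two Generators}

For $N=2$ and any network, $f=(g,-g)$, where $g$ is a function of $\delta=\theta_1-\theta_2$. Suppose $g$ has zeros and all of them are simple. Then
$$
\kappa_0=\Big|\int_0^{2\pi}g\,d\delta\Big|\Big/\int_0^{2\pi}|g|\,d\delta<1 .
$$
We use a smoothed form of the Bakaev--Guzh construction \cite{LPS}. Define $U$ by
$$
U'=-g+\kappa_\varepsilon\frac{g^2}{\sqrt{g^2+\varepsilon}},
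$$
where $\kappa_\varepsilon$ is chosen so that $U$ is periodic. Then \eqref{pot} holds with defect $|\kappa_\varepsilon|$, which tends to $\kappa_0$ as $\varepsilon\downarrow0$. At the zeros of $g$ we have $U''=-g'$. Theorem~\ref{thm:main} now gives a test with no function left to find.

\begin{corollary}\label{cor:two}
Let $N=2$, and let Assumptions~\ref{as:net} and~\ref{as:int} and the inequalities \eqref{test} hold. Suppose $g$ has zeros, all of them simple, and $q<1$ for $\kappa=\kappa_0$ and some $h>0$. Then every trajectory converges to a synchronous motion, and almost every trajectory converges to one with $g'<0$.
\end{corollary}

As an illustration, consider the topology simulated in \cite{CT}, with two generators feeding one resistor $R_L$. Take identical generators and lines, and absorb the lines into $r$ and $L$. In per-unit values let $\omega_s=L=\phi=1$, $D=20$ and $M\le600$. Let $r>0$ and $R_L>0$ be arbitrary. Write $T_\rho(\Omega)=\rho\Omega/(\rho^2+\Omega^2)$ and $\rho_c=r+2R_L$, and set both torques to $\tau=20+T_{\rho_c}(1)$. Then
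$$
\one^TF=2\tau-40\Omega-(1+\cos\delta)T_{\rho_c}(\Omega)-(1-\cos\delta)T_r(\Omega),
$$
and, with $\Omega=\Omega(\delta)$,
$$
g=-\frac12\Big(\frac{\Omega^2}{r^2+\Omega^2}-\frac{\Omega^2}{\rho_c^2+\Omega^2}\Big)\sin\delta .
$$
Since $0\le T_\rho\le1/2$ for $\Omega>0$, we may take $\Olo=0.975$, $\gamma^2=1/39$ and $m=30$. By \eqref{mono}, $|\Omega'(\delta)|\le\frac12\big/\big(40\cdot\frac{38}{39}\big)<0.013$. Hence $\beta=2\max|\Omega'|<0.026$. The function $g$ is odd, so $\kappa_0=0$, and $q<0.95$ for small $h$.

The motion $\delta=0$ therefore attracts almost every initial state, for every load and every stator resistance. For small $r$, a light load and $M=600$, the relative swing is underdamped. For $\rho_c=1$, inequality \eqref{ct} fails whenever $r\le1/160$.

\subsection{Many Generators and One Dominant Generator}

We finally allow any $N$, with transfer conductances and power transfers, when each generator is mainly coupled to generator $1$. For $i\ge2$ choose constants $a_i>0$ and $\alpha_i$, and define the invariant functions $e_i$ by
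\begin{equation}\label{dom}
f_i=a_i\big(e_i(\theta)-\sin\psi_i\big),\qquad \psi_i=\theta_i-\theta_1-\alpha_i .
\end{equation}
The natural choice makes $-a_i\sin\psi_i$ the term $k=1$ of \eqref{F} at the nominal speed. Assume that, for all $\theta$,
\begin{equation}\label{small}
|e_i|<\epsilon,\qquad
\bigg|\Big(\sqrt{D_i/D_k}\;\frac{\partial e_i}{\partial\theta_k}\Big)_{i,k\ge2}\bigg|\le\epsilon,\qquad
\kappa:=\frac92\,\epsilon\,\Big(\frac{\sum_kD_k}{D_1}\Big)^{1/2}<1 .
\end{equation}

Write $\varphi_i=f_i/a_i$. Define $\Upsilon$ by $\Upsilon'(\psi)=\frac32s^2\operatorname{sgn}(s)\max(|s|-\epsilon,0)$ with $s=\sin\psi$. This derivative has zero mean, so $\Upsilon$ is periodic. Put
$$
U=\sum_{i\ge2}a_i\Big(\Upsilon(\psi_i)+\tfrac12\varphi_i^2\cos\psi_i\Big).
$$
For $k\ge2$ and $s_k=\sin\psi_k$, differentiating and using $\varphi_k=e_k-s_k$ gives
\begin{equation}\label{mis}
f_k+\frac{\partial U}{\partial\theta_k}
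=a_k\Big(\Upsilon'(\psi_k)+\tfrac32s_k^2\varphi_k-\tfrac12s_ke_k\varphi_k\Big)
+\sum_{i\ge2}f_i\cos\psi_i\,\frac{\partial e_i}{\partial\theta_k}.
\end{equation}
If $|s_k|>\epsilon$, then $\varphi_k$ has the sign of $-s_k$, and $|s_k|-\epsilon<|\varphi_k|<|s_k|+\epsilon$. Hence
$$
\big|\Upsilon'(\psi_k)+\tfrac32s_k^2\varphi_k\big|
=\tfrac32s_k^2\big(|\varphi_k|-|s_k|+\epsilon\big)
\le\tfrac32s_k^2\,\frac{2\epsilon}{|s_k|+\epsilon}\,|\varphi_k|\le3\epsilon|\varphi_k| .
$$
If $|s_k|\le\epsilon$, the same bound holds because $\Upsilon'=0$. So the first term of \eqref{mis} is at most $\frac72\epsilon|f_k|$ in modulus. By \eqref{small}, the second term has norm at most $\epsilon\|f\|_*$ as a vector indexed by $k\ge2$. The entries of $f+\nabla U$ sum to zero. By the Cauchy--Schwarz inequality, including the first entry multiplies the norm by at most $(\sum_kD_k/D_1)^{1/2}$. This proves \eqref{pot}.

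It remains to classify the critical points. They solve $\sin\psi_i=e_i$, so they lie in the $2^{N-1}$ boxes on which every $|s_i|\le\epsilon$. On each box the equations read $\psi_i=\arcsin e_i$ or $\psi_i=\pi-\arcsin e_i$. The right sides map the box to itself, with Lipschitz constant $\epsilon/\sqrt{1-\epsilon^2}<1$ in the norm $\|\cdot\|$. Each box thus contains exactly one critical point, and the gradients $\nabla\varphi_i$ are linearly independent there.

Near a critical point every $\Upsilon(\psi_i)$ is constant, so $U$ is smooth. Its Hessian there is $\sum_ia_i\cos\psi_i\,\nabla\varphi_i\nabla\varphi_i^T$. This is positive definite modulo rotations if all the cosines are positive, and has a negative eigenvalue otherwise. Part (iii) of Theorem~\ref{thm:main} gives our last result.

\begin{corollary}\label{cor:dom}
Let Assumptions~\ref{as:net} and~\ref{as:int} and the inequalities \eqref{test} hold. Suppose \eqref{dom} and \eqref{small} hold, and $q<1$ for some $h>0$. Then there are exactly $2^{N-1}$ synchronous motions, and every trajectory converges to one of them. The one with all $\cos\psi_i>0$ is locally exponentially stable and attracts almost every initial state.
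\end{corollary}

\section{Conclusion and Future Work}

On an RL network, the electrical transients of constant-field round-rotor generators are controlled by one inequality per generator, in which the stator reactance is added to the stator resistance. Given an approximate potential for the steady-state torques and the bound $q<1$, every trajectory synchronizes without added control. For matched systems whose stators share a loss angle of at most $30^\circ$, the damping threshold \eqref{exact} is exact, except that the case of equality is left open.

Outside the matched class we do not claim that \eqref{q} is sharp; the term $m\beta$ in particular limits the inertia when transfer conductances are large. An approximate potential also rules out unstable asynchronous motions of the first-order equation, which almost global stability could tolerate. Relaxing these two points, and including damper windings and field dynamics, are natural next steps.

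\begin{thebibliography}{99}

\bibitem{AD} C. Arghir and F. D\"orfler, \emph{Energy-based stabilization of network flows in multi-machine power systems}, Proc. MTNS, 2018; arXiv:1804.09681.

\bibitem{BSOE} N. Barabanov, J. Schiffer, R. Ortega and D. Efimov, \emph{Conditions for almost global attractivity of a synchronous generator connected to an infinite bus}, IEEE Trans. Automat. Control 62 (2017), 4905--4916.

\bibitem{CT} S. Y. Caliskan and P. Tabuada, \emph{Compositional transient stability analysis of multimachine power networks}, IEEE Trans. Control Netw. Syst. 1 (2014); arXiv:1309.5422.

\bibitem{CTc} S. Y. Caliskan and P. Tabuada, \emph{Correction to ``Compositional transient stability analysis of multimachine power networks''}, IEEE Trans. Control Netw. Syst. 4 (2017).

\bibitem{DB} F. D\"orfler and F. Bullo, \emph{Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators}, SIAM J. Control Optim. 50 (2012); arXiv:0910.5673.

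\bibitem{Fiaz} S. Fiaz, D. Zonetti, R. Ortega, J. M. A. Scherpen and A. J. van der Schaft, \emph{A port-Hamiltonian approach to power network modeling and analysis}, Eur. J. Control 19 (2013).

\bibitem{GCBD} D. Gro\ss, M. Colombino, J.-S. Brouillon and F. D\"orfler, \emph{The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control}, IEEE Trans. Control Netw. Syst. 6 (2019).

\bibitem{HJ} A. Haraux and M. A. Jendoubi, \emph{Convergence of solutions of second-order gradient-like systems with analytic nonlinearities}, J. Differential Equations 144 (1998).

\bibitem{Jiang} X. Jiang, \emph{Shifted dissipativity and rotor-angle feedback for orbital stability of power networks}, arXiv:2604.25738.

\bibitem{JLL} X. Jiang, C. M. Lagoa and Y. Li, \emph{Power system electromagnetic transient stability: an analysis based on convergent Hamiltonian}, arXiv:2502.09695.

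\bibitem{KRP} M. Khodabakhshloo, E. L. Ratnam and I. R. Petersen, \emph{Equilibrium points and stability of synchronous machine systems}, arXiv:2605.04788.

\bibitem{LPS} G. A. Leonov, D. V. Ponomarenko and V. B. Smirnova, \emph{Frequency-Domain Methods for Nonlinear Analysis}, World Scientific, 1996.

\bibitem{McRae} A. D. McRae, \emph{Benign landscapes for synchronization on spheres via normalized Laplacian matrices}, arXiv:2503.18801.

\bibitem{Meyer} K. R. Meyer, \emph{Energy functions for Morse Smale systems}, Amer. J. Math. 90 (1968).

\bibitem{MMOS} N. Monshizadeh, P. Monshizadeh, R. Ortega and A. J. van der Schaft, \emph{Conditions on shifted passivity of port-Hamiltonian systems}, Systems Control Lett. 123 (2019); arXiv:1711.09065.

\bibitem{NW} V. Natarajan and G. Weiss, \emph{Almost global asymptotic stability of a grid-connected synchronous generator}, Math. Control Signals Systems 30 (2018); arXiv:1610.04858.

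\bibitem{PP} I. Panageas and G. Piliouras, \emph{Gradient descent only converges to minimizers: non-isolated critical points and invariant regions}, Proc. ITCS, 2017.

\bibitem{SEO} J. Schiffer, D. Efimov and R. Ortega, \emph{Global synchronization analysis of droop-controlled microgrids: a multivariable cell structure approach}, Automatica 109 (2019).

\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\end{thebibliography}

\end{document}
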